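\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\N{\mathbb N}
\def\calM{\mathcal M}
\def\calR{\mathcal R}
\def\calA{\mathcal A}
\def\la{\lambda}
\def\eps{\varepsilon}
\def\one{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{The inverse spectral problem for positive boundary delay equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we ask which multisets of complex numbers occur as the spectrum of a positive hyperbolic system with time-delayed boundary conditions, the number of components being finite but not prescribed. For uniformly irreducible systems with delay kernels of bounded variation, we prove that these are exactly the nonempty spectra of real scalar delay-difference equations whose trace $\sum_\la e^{\la t}$ is a positive measure satisfying two convolution conditions. For irreducible systems with $L^q$ kernels, $q>1$, the second condition can be replaced by the existence of a simple dominant eigenvalue. This is false for $q=1$. As an application, we obtain explicit conditions in the piecewise analytic case. These results extend the Boyle--Handelman theorem on real nonnegative matrices from polynomials to measures.
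\end{abstract}

\maketitle

\section{Introduction}
Transport systems whose outflow is fed back to the inflow after a delay have, in general, infinitely many eigenvalues. When the system is positive, stability is decided by a single real one. Criteria of this kind were obtained in \cite{Zhang,BBH}, and abstract settings were developed in \cite{BFR,EL,EM}. In particular, El Gantouh and Liu \cite{EL} treat positive hyperbolic systems with a boundary delay kernel of bounded variation. They show that such a system is exponentially stable precisely when its characteristic matrix $\mathbb H(\la)$ has spectral radius less than one at $\la=0$.

In this work, we ask what positivity says about the \emph{remaining} eigenvalues. Which multisets are the full spectrum of one of the hyperbolic systems in \cite[Sect.~5]{EL}? We allow any finite number of components, but no additional eigenvalues.

The closest earlier result is the theorem of Boyle and Handelman \cite{BH}. A self-conjugate list $\zeta_1,\dots,\zeta_d$ of nonzero numbers, with power sums $s_k$, is the nonzero spectrum of a primitive nonnegative matrix if and only if one $\zeta_j$ is positive and exceeds the moduli of the others, all $s_k$ are nonnegative, and $s_k>0$ implies $s_{jk}>0$ for all $j\ge1$. See \cite{Laffey} for a constructive approach and \cite{KOR} for integer matrices. In our setting, this theorem concerns the case in which all transit times and delays are multiples of one number. The characteristic function is then a polynomial in one exponential. For distributed or singular delays there is no polynomial, and we are not aware of an earlier characterization.

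Our contributions are the following.
\begin{enumerate}
\item We characterize the spectra of uniformly irreducible positive systems by two conditions on the trace $\sum_\la e^{\la t}$ (Theorem~\ref{Main1}). The kernels may have discrete, singular continuous and absolutely continuous parts.
\item For irreducible systems with $L^q$ kernels, $q>1$, we show that the second condition can be replaced by the existence of a simple dominant eigenvalue (Theorem~\ref{Main2}). In the piecewise analytic case, the first condition then becomes positivity of the trace together with an inequality between its orders of vanishing (Corollary~\ref{Cor-analytic}).
\item We show that the restriction $q>1$ cannot be dropped (Proposition~\ref{Prop-L1}).
\end{enumerate}

Two ideas come from the matrix case. Kim, Ormes and Roush \cite{KOR} realize a polynomial by writing it as a product of factors $1-\gamma_j$, with $\gamma_j$ nonnegative polynomials, and one power series factor. Laffey, Loewy and \v{S}migoc \cite{LLS} study the sign of the coefficients of high roots of a characteristic polynomial. Our proof also needs a replacement for the Perron condition that makes sense for singular measures. This is the inequality (T2) below. We show that it forces the long-time factor of the characteristic function to have a universal scaling limit, given by the Dickman function, and we use the positivity of this limit to build the system.

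Section~\ref{Sec2} formulates the problem. Section~\ref{Sec3} contains the trace inequalities and the construction. The characterizations are proved in Section~\ref{Sec4} and applied in Section~\ref{Sec5}. The scaling limit is established in Appendix~\ref{App}.

\section{Notation and Problem Statement}\label{Sec2}
\subsection{Notation and Terminology}
We write $\calM$ for the real Radon measures on $[0,\infty)$, $\calR$ for those with compact support in $(0,\infty)$, and $\calR_+$ for the nonnegative elements of $\calR$. An absolutely continuous measure is identified with its density.

\emph{Products of measures are convolutions}, and $1=\delta_0$. Multiplication of a measure $a$ by a function $w$ is written $w\cdot a$. The map $Da:=t\cdot a$ is a derivation of $\calM$. The restriction of $a$ to an interval $I$ is $a_I$, and $a_{\le T}:=a_{[0,T]}$, $a_{>T}:=a_{(T,\infty)}$. The Laplace transform is $\hat a(\la):=\int e^{-\la t}a(dt)$.

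If $a$ vanishes near $0$, every power series in $a$ is a finite sum on bounded sets. Hence $e^a$, $\log(1-a)$ and $1/(1-a)$ are defined and obey the usual formal identities. Their restrictions to $[0,T]$ depend only on $a_{\le T}$.

For $a,b\ge0$, we write $a\preceq b$ if for every $T$ there is $C_T$ with $a\le C_Tb$ on $[0,T]$. This relation is preserved by sums and products. If $a\preceq b\preceq a$, we call $a$ and $b$ \emph{locally comparable}. The letter $C$ denotes a constant that may change from line to line.

\subsection{Problem Statement}
Following \cite[Sect.~5]{EL}, a \emph{positive system} is a system
\begin{equation}\label{system}
\partial_tz+\mathbf V(x)\partial_xz=\mathbf K(x)z\quad(0<x<\ell),\qquad
z(t,0)=\int_{-r}^0d\eta(\theta)\,z(t+\theta,\ell),
\end{equation}
with values in $\R^n$. Here $\mathbf V={\rm diag}(v_i)$ and $\mathbf K={\rm diag}(k_i)$ are bounded, ${\rm ess\,inf}\,v_i>0$, and the \emph{kernel} $d\eta$ is a matrix of finite nonnegative measures without an atom at $0$. By \cite{EL}, \eqref{system} is governed by a positive C$_0$-semigroup on $L^p(0,\ell;\R^n)\times L^p(-r,0;\R^n)$, $1\le p<\infty$. Let $\mathfrak A$ be its generator.

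Put $\tau_i:=\int_0^\ell dx/v_i$ and $\xi_i:=\int_0^\ell k_i/v_i\,dx$. The \emph{return matrix} $\mu\in\calR_+^{n\times n}$ has as $(i,j)$ entry the image of $e^{\xi_i}d\eta_{ij}$ under $\theta\mapsto\tau_i-\theta$. Thus $\hat\mu=\mathbb H$. Variation of constants reduces the resolvent equation for $\mathfrak A$ to a linear system with matrix $I-\hat\mu(\la)$ for the value at $x=\ell$. Hence the spectrum of $\mathfrak A$ is the zero set of $\det(I-\hat\mu(\la))$. We count each point with its order as a zero and call this multiset the \emph{spectrum of the system}.

Every $\mu\in\calR_+^{n\times n}$ is a return matrix: take $\mathbf V=I$, $\mathbf K=0$, $\ell$ small and $r$ large. We therefore work directly with $\mu$ and with $U:=\sum_{k\ge0}\mu^k$.

\begin{definition}
A multiset $\Sigma\subset\C$ is \emph{of delay type} if it is the zero multiset of $1-\hat\nu$ for some $\nu\in\calR$. We then call $\nu$ the \emph{kernel of $\Sigma$}, set
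\[
f:=1-\nu,\qquad \pi:=-\log f,\qquad \sigma:=D\pi=(D\nu)/f,
\]
and call $\sigma$ the \emph{trace} of $\Sigma$.
\end{definition}

These multisets are the spectra of the real scalar equations $x(t)=\int x(t-s)\nu(ds)$, with no sign condition. They play the role of self-conjugate lists. The spectrum of \eqref{system} is of delay type, with
\begin{equation}\label{Jacobi}
f=\det(I-\mu),\qquad \sigma=\tr\big((D\mu)U\big).
\end{equation}

\begin{remark}\label{Rem-unique}
The multiset $\Sigma$ determines $\nu$. Indeed, by Hadamard's theorem two functions $1-\hat\nu$ with the same zeros differ by a factor $e^{a+b\la}$, and this factor tends to $1$ as $\la\to+\infty$. In particular, $\Sigma$ is empty only for $\nu=0$. Since $\hat\sigma=\hat f'/\hat f$, Hadamard's theorem also gives the Poisson--Newton formula $\sigma=\sum_{\la\in\Sigma}e^{\la t}$ in $\mathcal D'(0,\infty)$; cf.\ \cite{MP}. This explains the name, and will not be used.
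\end{remark}

\begin{definition}
A matrix $\mu\in\calR_+^{n\times n}$, or the corresponding system, is \emph{irreducible} if $\hat\mu(0)$ is nonzero and irreducible. It is \emph{uniformly irreducible} if, in addition, there are $C,L$ such that
\begin{equation}\label{UI}
U_{ij}\le C\,U_{ik}U_{kj}\quad\text{on }[L,\infty),\qquad\text{for all }i,j,k.
\end{equation}
\end{definition}

\begin{remark}
Condition \eqref{UI} says that late signals from $i$ to $j$ are controlled by the signals of the same duration that pass through $k$. It holds whenever $\mu_{ij}\le C\mu_{kl}$ for all indices, since then $(\mu^2U)_{ij}\le nC^2\mu_{ik}(\mu U)_{kj}$.

Suppose next that $d\eta$ is a scalar measure times an entrywise positive matrix $\Lambda$, and that the velocities are arbitrary. Then $\mu=Z\Lambda$ with $Z$ diagonal. Choose an entrywise positive $S$ so close to $I$ that $\Lambda S^{-1}$ is entrywise positive. All entries of $S\mu S^{-1}$ are comparable to $\tr Z$. Hence such a system, if its kernel is nonzero, has the spectrum of a uniformly irreducible one.
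\end{remark}

Our answer is formulated in terms of two conditions on the trace.
\begin{itemize}
\item[(T1)] $\sigma=\sigma_1+\dots+\sigma_m$ for finitely many measures $\sigma_i\ge0$ with $\sigma_i^2\preceq\sigma_i$.
\item[(T2)] There are $C_0,L_0>0$ such that, for every $a\ge0$,
\[
\big|\sigma_{\le a}\,\sigma-\min(a,t)\cdot\sigma\big|\le C_0\,\sigma\quad\text{on }[L_0,\infty).
\]
\end{itemize}
The left-hand side of (T2) vanishes for $\sigma=ce^{\la t}$, $c>0$, only when $c=1$. Thus (T2) expresses simplicity of the leading eigenvalue, in a form that also constrains the singular part of $\sigma$.

\section{Preliminary results on traces and factorizations}\label{Sec3}
\subsection{Traces of positive systems}
In this subsection, $\mu\in\calR_+^{n\times n}$ has entries supported in $[\tau,R]$, $\tau>0$, and $f,\sigma$ are given by \eqref{Jacobi}.

A \emph{path} consists of indices $i_0,\dots,i_k$, $k\ge0$, and step durations $x_1,\dots,x_k$. It visits $i_l$ at time $x_1+\dots+x_l$. Paths are measured by $\prod_l\mu_{i_{l-1}i_l}(dx_l)$. For a function $F\ge0$ on paths, we weight the paths from $i$ to $j$ by $F$ and let $\langle F\rangle_{ij}\in\calM$ be the resulting distribution of the total duration. Sets are identified with their indicators. Thus $\langle1\rangle_{ij}=U_{ij}$, and $U_{ik}U_{kj}$ weights each path by its number of visits to $k$. Visits are at least $\tau$ apart, so for every interval $I$,
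\begin{equation}\label{count}
(U_{ik})_I\,U_{kj}\le(1+|I|/\tau)U_{ij},\qquad U_{ik}\,(U_{kj})_I\le(1+|I|/\tau)U_{ij}.
\end{equation}
The matrix $B_s:=(U_{\le s}\,\mu)_{>s}$ describes paths stopped at their first visit after time $s$. It is carried by $(s,s+R]$ and satisfies $B_s\le U$ and $B_sU=U_{>s}$.

\begin{proposition}\label{Prop-T1}
We have $f=\prod_{i=1}^n(1-\kappa_i)$ with measures $\kappa_i\ge0$ vanishing on $[0,\tau)$. Moreover, {\rm (T1)} holds.
\end{proposition}
\begin{proof}
Let $f_i$ be the leading principal minor of order $i$ of $I-\mu$, and $f_0=1$. By the Schur complement formula, $f_i/f_{i-1}=1-\kappa_i$, where $\kappa_i$ is the distribution of the nonempty paths from $i$ to $i$ whose intermediate indices are smaller than $i$. Hence $\sigma=\sum_i\sigma_i$ with $\sigma_i:=D\sum_{k\ge1}\kappa_i^k/k$. This measure is locally comparable to $\sum_{k\ge1}\kappa_i^k$, whose square is $\sum_{k\ge2}(k-1)\kappa_i^k$. Therefore $\sigma_i^2\preceq\sigma_i$.
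\end{proof}

The next lemma is a Doeblin-type estimate in which the total duration is kept fixed.
\begin{lemma}\label{Lem-taboo}
Let $\mu$ be uniformly irreducible. There are $C,\eps>0$ with the following property. For all $i,j,k$ and $s,y\ge0$, the set $E$ of paths of duration at least $s+y$ that do not visit $k$ during $(s,s+y)$ satisfies $\langle E\rangle_{ij}\le Ce^{-\eps y}U_{ij}$.
\end{lemma}
\begin{proof}
Put $L_1:=L+R$, and let $U'$ describe the paths that never visit $k$. On $[L,L_1]$, \eqref{UI} gives $U_{ij}\le C(1+L_1/\tau)(U_{ij}-U'_{ij})$. Hence $U'\le\vartheta U$ there, for some $\vartheta\in(0,1)$. Only this part of $U'$ contributes to $B':=(U'_{\le L_1}\mu)_{>L_1}$, so $B'\le\vartheta B_{L_1}$.

Let $h\ge0$ be an integer with $R+h(L_1+R)<y$. Cut a path of $E$ at its first visit after time $s$. Then cut it $h$ more times, each time at the first visit more than $L_1$ after the previous cut. The $h$ middle pieces lie in $(s,s+y)$ and so avoid $k$. Since the cuts are determined by the path,
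\[
\langle E\rangle\le B_s(B')^hU\le\vartheta^hB_sB_{L_1}^hU\le\vartheta^hU.
\]
Taking $h$ maximal proves the claim, which is trivial for $y\le R$.
\end{proof}

\begin{proposition}\label{Prop-T2}
If $\mu$ is uniformly irreducible, then {\rm (T2)} holds.
\end{proposition}
\begin{proof}
From $\tau\mu\le D\mu\le R\mu$ we obtain
\begin{equation}\label{sigmaU}
\tau\sum_i(U_{ii}-1)\le\sigma\le R\sum_i(U_{ii}-1).
\end{equation}
Choose $L'$ with $Ce^{-\eps L'}\le1/2$ in Lemma~\ref{Lem-taboo}. On $[L',\infty)$, the lemma, commutativity and \eqref{count} give
\[
U_{jj}\le2(U_{ji})_{\le L'}U_{ij}=2U_{ij}(U_{ji})_{\le L'}\le CU_{ii}.
\]
Hence $\sigma_{[L',\infty)}\le CU_{ii}$ for every $i$. If $I$ is an interval of length one, then on $[2L',\infty)$,
\[
\sigma_I\sigma\le(\sigma_I+\sigma_{\le L'})\sigma_{[L',\infty)}
\le C\sum_i\big((U_{ii})_I+(U_{ii})_{\le L'}\big)U_{ii}\le C\sigma .
\]
Summing over $I=[j,j+1)$, we get
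\begin{equation}\label{absorb}
(e^{-\eps t}\cdot\sigma)\,\sigma\le C\sigma\quad\text{on }[2L',\infty).
\end{equation}

Write $\sigma=\sigma'+\sigma_n$, with $\sigma_n=(D\kappa_n)/(1-\kappa_n)$ as in Proposition~\ref{Prop-T1}. Then $\sigma'$ is the trace of $\mu$ with the index $n$ deleted. Apply \eqref{sigmaU} to this submatrix, and Lemma~\ref{Lem-taboo} with $s=0$ on each interval $[y,y+1)$. This gives $\sigma'\le Ce^{-\eps t}\cdot\sigma$. By \eqref{absorb}, replacing $\sigma$ by $\sigma_n$ on the left of (T2) changes it by at most $2\sigma'\sigma+t\cdot\sigma'\le C\sigma$ on $[2L',\infty)$.

It remains to treat $\sigma_n$. A nonempty path from $n$ to $n$ consists of $k\ge1$ excursions, whose durations $y_1,\dots,y_k$ are measured by $\kappa_n^{\otimes k}$. Put $S_j:=y_1+\dots+y_j$. Omitting the empty path, we have
\[
\sigma_n=\langle y_k\rangle_{nn},\qquad
(\sigma_n)_{\le a}\,\sigma_n=\Big\langle y_k\sum_{j<k,\ S_j\le a}y_j\Big\rangle_{nn}.
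\]
Consequently,
\[
\min(a,t)\cdot\sigma_n-(\sigma_n)_{\le a}\,\sigma_n=\langle y_kZ\rangle_{nn},
\]
where $Z:=\min(a,S_k)-\max\{S_j:0\le j<k,\ S_j\le a\}\ge0$. If $S_k\le a$, then $Z=y_k$. If $S_k>a$, the path does not visit $n$ during $(a-Z,a)$. Also, $\langle y_k\ge y\rangle_{nn}=\langle y_1\ge y\rangle_{nn}$ by symmetry. Lemma~\ref{Lem-taboo} therefore gives
\[
\langle y_k\ge y\rangle_{nn}+\langle Z\ge y\rangle_{nn}\le Ce^{-\eps y}U_{nn},
\]
uniformly in $a$. Integrating against $2y\,dy$, we obtain $\langle y_kZ\rangle_{nn}\le\langle y_k^2+Z^2\rangle_{nn}\le CU_{nn}$. By \eqref{sigmaU}, this is at most $C\sigma$ on $(0,\infty)$.
\end{proof}

\subsection{A factorization of the characteristic measure}\label{Sec3.2}
We now reverse the point of view. In the rest of Section~\ref{Sec3}, $\nu\in\calR$ is nonzero and supported in $[\tau,R]$, and its trace satisfies (T1) and (T2).

By (T2), $\sigma^2\le(t+C_0)\cdot\sigma$ on $[L_0,\infty)$. We may therefore disintegrate $\sigma\otimes\sigma$ along the sum of the two variables. For $\sigma$-a.e.\ $t\ge L_0$, this gives a measure $\Gamma_t\ge0$ on $[0,t]$ such that, for all locally bounded Borel functions $v,w$,
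\begin{equation}\label{disint}
(v\cdot\sigma)(w\cdot\sigma)=\Big(\int v(s)w(t-s)\,\Gamma_t(ds)\Big)\cdot\sigma\quad\text{on }[L_0,\infty).
\end{equation}
Using (T2) for rational $a$ and right continuity, we get, for $\sigma$-a.e.\ $t\ge L_0$,
\begin{equation}\label{discrepancy}
\big|\Gamma_t([0,a])-a\big|\le C_0\quad(0\le a\le t),\qquad
\big|\Gamma_t(I)-|I|\big|\le2C_0\quad\text{for intervals }I\subset[0,t].
\end{equation}

We also record that
\begin{equation}\label{powers}
\sigma^k\sigma_{[L_0,\infty)}\preceq\sigma,\qquad (\sigma^k)_{[mL_0,\infty)}\preceq\sigma,\qquad k\ge1.
\end{equation}
The first relation follows from (T2) by induction. For the second, expand $(\sigma_1+\dots+\sigma_m)^k$. By (T1), each monomial is $\preceq$ the product of its distinct factors, so $\sigma^k\preceq\sum_{j=1}^m\sigma^j$. For $j\le m$ we have $\sigma^j\le j\sigma^{j-1}\sigma_{[L_0,\infty)}$ on $[mL_0,\infty)$, and the first relation applies.

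For $T\ge\max(L_0,R,8C_0)$ and $A>0$, define
\[
W_A:=\frac1T\,e^{-At/T}\cdot\sigma_{>T},\qquad \gamma:=\frac1{20T}\,\sigma_{(T,3T]},\qquad u:=\frac1{1-\gamma}.
\]
From \eqref{disint} and \eqref{discrepancy}, using $\int e^{-s/T}\Gamma_t(ds)\le T+C_0$, we obtain
\begin{equation}\label{Wprod}
\sigma_{\le T}W_A\le2Te^AW_A,\qquad W_6W_5\le2W_5.
\end{equation}

\begin{lemma}\label{Lem-sub}
We have $W_4u\le\gamma u$ and $\gamma\ne0$.
\end{lemma}
\begin{proof}
On $(T,3T]$ we have $W_4\le20e^{-4}\gamma\le\gamma/2$. For $t>3T$, keep only $s\in(T,2T]$ in \eqref{disint}. Since $\Gamma_t((T,2T])\ge3T/4$, this gives $\gamma W_4\ge\frac{3e^4}{80}W_4\ge2W_4$ on $(3T,\infty)$. Thus $W_4\le\frac12\gamma+\frac12\gamma W_4$. Multiplying by $u$ and using $\gamma u\le u$ proves the inequality.

If $\gamma=0$, then $W_4=0$ and $\pi$ has compact support. Then $\hat f=e^{-\hat\pi}$ has no zeros, so $\nu=0$ by Remark~\ref{Rem-unique}. This was excluded.
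\end{proof}

We split $f=e^{-\pi_{\le T}}e^{-\pi_{>T}}$. The second factor is described by the following lemma, proved in Appendix~\ref{App}.
\begin{lemma}\label{Lem-Dickman}
Let $\kappa:=1-e^{-\pi_{>T}}$. There is $C_1$ such that, for all sufficiently large $T$,
\[
|\kappa|\le C_1W_5,\qquad \kappa\ge2\gamma-\tfrac18W_4 .
\]
\end{lemma}

Fix such a $T$. From now on, constants may depend on $T$. We approximate the first factor by a product of truncated high roots.

\begin{proposition}\label{Prop-factor}
There are $d\ge1$ and nonzero $\gamma_1,\dots,\gamma_d\in\calR_+$, with $\gamma_j\le C\sigma$ and $\gamma_jW_5\le\frac12W_5$, such that $g:=\prod_j(1-\gamma_j)$ and $\tilde\kappa:=1-f/g$ satisfy
\[
|\tilde\kappa|\le CW_5,\qquad\tilde\kappa\ge2\gamma-\tfrac14W_4.
\]
\end{proposition}
\begin{proof}
Put $\pi_i:=(t^{-1}\cdot\sigma_i)_{\le T}$, so that $\sum_i\pi_i=\pi_{\le T}\neq0$. There is $C_2$ such that
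\[
\pi_i^2\le C_2(\pi_i+W_6),\qquad \pi_iW_5\le C_2W_5,\qquad\pi_iW_6\le C_2W_6 .
\]
The first inequality follows from (T1) on $[0,T]$ and from (T2) on $(T,2T]$. The others follow from \eqref{Wprod}. By induction,
\begin{equation}\label{pik}
\pi_i^k\le(2C_2)^{k-1}(\pi_i+W_6),\qquad k\ge1.
\end{equation}
For an integer $N$, put $\beta_i:=(1-e^{-\pi_i/N})_{\le T}$. Since $W_6$ vanishes on $[0,T]$, \eqref{pik} gives $|\beta_i-\pi_i/N|\le CN^{-2}\pi_i$. For large $N$ we thus have $0\le\beta_i\le2\pi_i/N$ and $\beta_iW_5\le\frac12W_5$.

The measure $-N\log(1-\beta_i)$ equals $\pi_i$ on $[0,T]$. On $(T,\infty)$ it is nonnegative and at most
\[
N\sum_{k\ge2}(2/N)^k(2C_2)^{k-1}W_6\le CN^{-1}W_6.
\]
Let $\gamma_1,\dots,\gamma_d$ list each nonzero $\beta_i$ exactly $N$ times. Then $g=e^{-\pi_{\le T}-\omega}$ with $0\le\omega\le CN^{-1}W_6$, and $f/g=(1-\kappa)e^\omega$. By \eqref{Wprod} and $W_6\le W_5$,
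\[
|\tilde\kappa-\kappa|\le(1+C_1W_5)(e^\omega-1)\le CN^{-1}W_5,
\]
with $C$ independent of $N$. As $W_5\le W_4$, Lemma~\ref{Lem-Dickman} gives the claim for large $N$.
\end{proof}

\subsection{A realization theorem}
The measure $\tilde\kappa$ may have unbounded support and a negative part. The next lemma allows us to absorb a small negative part by a loop of weight $\gamma$.

\begin{lemma}\label{Lem-div}
Let $a\in\calR$ satisfy $|a|\le CW_4$ and $a\ge2\alpha(2\gamma-W_4)$ for some $\alpha>0$. Then $a=(1-\gamma)b+c$ with $b,c\in\calR_+$ and $\alpha\gamma\le b,c\le C\sigma$.
\end{lemma}
\begin{proof}
By Lemma~\ref{Lem-sub}, $v:=(a-\alpha\gamma)u\ge\alpha\gamma u\ge\alpha\gamma$. Choose $S\ge3T$ such that $a$ is supported in $[0,S]$, and put $b:=v_{\le S}\ge\alpha\gamma$. We have
\[
a-\alpha\gamma-(1-\gamma)b=(1-\gamma)v_{>S}.
\]
The right-hand side vanishes on $[0,S]$, and the left-hand side equals $\gamma b$ on $(S,\infty)$. Hence we can take $c:=\alpha\gamma+(\gamma b)_{>S}$. The upper bounds follow from the first relation in \eqref{powers}.
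\end{proof}

\begin{theorem}\label{Thm-real}
Let $\nu\in\calR$ be nonzero, with a trace satisfying {\rm (T1)} and {\rm (T2)}. Then there are $n$ and $\mu,\tilde\mu\in\calR_+^{n\times n}$ with $\det(I-\mu)=\det(I-\tilde\mu)=1-\nu$ such that
\begin{itemize}
\item[(i)] $\tilde\mu$ is irreducible and its entries are at most $C\sigma$;
\item[(ii)] $\mu$ is uniformly irreducible.
\end{itemize}
\end{theorem}
\begin{proof}
Take $g$ and $\tilde\kappa$ from Proposition~\ref{Prop-factor}. Since $\gamma_jW_5\le\frac12W_5$, both $|g|W_5$ and $W_5/g$ are at most $2^dW_5$. As $\gamma\le CW_5$, we can fix $\eps>0$ with $\eps\gamma/g\le\frac14W_5$. Then $\psi:=\tilde\kappa-\gamma-\eps\gamma/g$ satisfies
\[
|\psi|\le CW_5,\qquad\psi\ge\gamma-\tfrac12W_4.
\]
For $T'\ge3T$, put
\[
a_0:=\psi_{\le T'},\qquad a_1:=g(1-\gamma-a_0)-f=\eps\gamma+g\,\psi_{>T'}.
\]
The first expression for $a_1$ shows that it has compact support. The measure $g\,\psi_{>T'}$ is carried by $(T',\infty)$ and bounded in modulus by $CW_5$, hence by $Ce^{-T'/T}W_4$. For large $T'$ we obtain
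\[
a_0\ge\gamma-\tfrac12W_4,\qquad a_1\ge\eps(\gamma-\tfrac12W_4).
\]
By Lemma~\ref{Lem-div}, $a_i=(1-\gamma)b_i+c_i$, where $b_i,c_i\in\calR_+$ lie between $\alpha\gamma$ and $C\sigma$ for some $\alpha>0$.

Let $n:=d+2$ and
\[
\mu^0:=\begin{pmatrix}
\gamma&1&&&\\
c_0&b_0&1&&\\
&&\gamma_1&\ddots&\\
&&&\ddots&1\\
c_1&b_1&&&\gamma_d
\end{pmatrix},
\]
with zeros in all other places. Apart from the diagonal loops, the graph of $\mu^0$ has three simple cycles. They have weights $c_0,b_1,c_1$ and all pass through the index $2$. Therefore
\[
\det(I-\mu^0)=g\big((1-\gamma)(1-b_0)-c_0\big)-(1-\gamma)b_1-c_1=g(1-\gamma-a_0)-a_1=f.
\]
The entries $1=\delta_0$ do not belong to $\calR$, and we remove them in two ways.

(i) Write $\mu^0=Q+M$, where $Q$ is the superdiagonal part, and put $\tilde\mu:=(I-Q)^{-1}M$. Then $\det(I-\tilde\mu)=f$ and $\tilde\mu_{ij}=\sum_{l\ge i}M_{lj}\le C\sigma$. The first row and the first column of $\tilde\mu$ have no zero entry, so $\tilde\mu$ is irreducible.

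(ii) Let $\mu_{ij}$ be $\mu^0_{ij}$ translated by $(j-i)T/n$. The entries below the diagonal are carried by $(T,\infty)$, so $\mu\in\calR_+^{n\times n}$. The translations cancel along each cycle, so $\det(I-\mu)=f$. Clearly $\mu$ is irreducible. Moreover, $U_{ij}$ is the translate by $(j-i)T/n$ of $U^0_{ij}$, where $U^0:=\sum_k(\mu^0)^k$.

Consider the paths that climb from $i$ to $n$, jump to $1$, loop there, and climb to $k$. They give $U^0_{ik}\ge c_1u\ge\alpha\gamma u$. By Lemma~\ref{Lem-sub}, on $(3T,\infty)$,
\[
U^0_{ik}U^0_{kj}\ge\alpha^2\gamma^2u=\alpha^2\gamma u\ge\alpha^2W_4.
\]
On the other hand, $U^0_{ij}\preceq\sum_{k\ge0}\sigma^k$, so $(U^0_{ij})_{[mL_0,\infty)}\preceq\sigma$ by \eqref{powers}. Let $R'$ bound the supports of the entries of $\mu$. It follows that, for some $L$, the inequality in \eqref{UI} holds on $[L,L+R']$. Finally, $B_L\le U_{(L,L+R']}$, and \eqref{count} gives
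\[
(U_{ij})_{>L}=\sum_l(B_L)_{il}U_{lj}\le C\sum_lU_{ik}(U_{kl})_{\le L+R'}U_{lj}\le CU_{ik}U_{kj}.
\]
Hence $\mu$ is uniformly irreducible.
\end{proof}

\section{Main results}\label{Sec4}
\subsection{Kernels of bounded variation}
Our first result requires no regularity of the kernel.
\begin{theorem}\label{Main1}
A multiset $\Sigma\subset\C$ is the spectrum of a uniformly irreducible positive system \eqref{system}, with some finite number of components, if and only if it is nonempty, it is of delay type, and its trace satisfies {\rm (T1)} and {\rm (T2)}.
\end{theorem}
\begin{proof}
An irreducible system has a nonzero trace by \eqref{sigmaU}, and hence a nonempty spectrum. Conditions (T1) and (T2) are necessary by Propositions~\ref{Prop-T1} and~\ref{Prop-T2}. They are sufficient by Theorem~\ref{Thm-real}(ii), since every element of $\calR_+^{n\times n}$ is a return matrix.
\end{proof}

\subsection{Distributed delays}
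For kernels with a density, we compare (T2) with the Perron condition:
\begin{itemize}
\item[(P)] $\Sigma$ contains a real number $\la_0$ with multiplicity one, and $\re\la<\la_0$ for all other $\la\in\Sigma$.
\end{itemize}

\begin{lemma}\label{Lem-asym}
Let $\Sigma$ be of delay type with kernel $\nu\in L^q$, $q>1$, and assume {\rm (P)}. Then, for some $\eps>0$,
\begin{equation}\label{asym}
\sigma(t)=e^{\la_0t}\big(1+O(e^{-\eps t})\big)\quad\text{for a.e.\ large }t,
\end{equation}
and {\rm (T2)} holds.
\end{lemma}
\begin{proof}
Multiplication by $e^{-\la_0t}$ preserves convolution and order, so we may assume $\la_0=0$. By Young's inequality, $\nu^k\in L^2$ for some $k$. Hence $\hat\nu^{2k}$ is integrable on vertical lines. By the Riemann--Lebesgue lemma, $\hat\nu\to0$ as $|{\rm Im}\,\la|\to\infty$, uniformly in vertical strips. Thus $0$ is the only zero of $\hat f$ in some half-plane $\re\la\ge-\eps$.

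The measure $\sigma-\nu^{2k}\sigma=(D\nu)(1+\dots+\nu^{2k-1})$ has compact support. The transform of $\nu^{2k}\sigma$ is $\hat\nu^{2k}\hat f'/\hat f$, which has residue $1$ at $0$. Moving the line of the inversion integral to $\re\la=-\eps$ proves \eqref{asym}.

Write $\sigma(t)=1+w(t)$. Then $w\in L^1(0,\infty)$, and $|w|\le1/2$ on some $[L,\infty)$. For a.e.\ $t\ge2L$,
\[
\Big|\int_0^{\min(a,t)}\sigma(s)\sigma(t-s)\,ds-\min(a,t)\Big|\le3\|w\|_1\le6\|w\|_1\,\sigma(t).
\]
This is (T2).
\end{proof}

In our second main result, plain irreducibility suffices.
\begin{theorem}\label{Main2}
Let $1<q\le\infty$. A multiset $\Sigma\subset\C$ is the spectrum of an irreducible positive system \eqref{system} with kernel in $L^q$, with some finite number of components, if and only if it is of delay type with kernel in $L^q$ and satisfies {\rm (T1)} and {\rm (P)}.
\end{theorem}
\begin{proof}
Sufficiency follows from Lemma~\ref{Lem-asym} and Theorem~\ref{Thm-real}(i), because $\sigma\in L^q_{\rm loc}$.

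Conversely, let $\mu$ be irreducible with entries in $L^q$. Then $\nu\in L^q$, and (T1) holds by Proposition~\ref{Prop-T1}. Choose $\la_0\in\R$ such that $\hat\mu(\la_0)$ has spectral radius one. By the Perron--Frobenius theorem, $\hat f(\la_0)=0$, and the leading submatrix of order $n-1$ has spectral radius less than one. Hence, on a half-plane $\re\la>\la_0-\eps$, the integral $\hat\kappa_n$ converges, $\hat f_{n-1}$ has no zeros, and $\hat f=\hat f_{n-1}(1-\hat\kappa_n)$. We have $\hat\kappa_n(\la_0)=1$ and $\hat\kappa_n'(\la_0)<0$. Since $\kappa_n\ge0$ has a density, $|\hat\kappa_n(\la)|<1$ for all other $\la$ with $\re\la\ge\la_0$. This proves (P).
\end{proof}

\begin{remark}
Every return matrix can be permuted to block triangular form with irreducible or zero diagonal blocks. Hence the spectra of all positive systems with $L^q$ kernel, $q>1$, are exactly the finite unions, with multiplicities added, of the multisets in Theorem~\ref{Main2}. The empty union is allowed.
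\end{remark}

The exponent in Theorem~\ref{Main2} is sharp.
\begin{proposition}\label{Prop-L1}
There is a multiset of delay type with kernel in $L^1$ that satisfies {\rm (T1)} and {\rm (P)} but is not the spectrum of any positive system \eqref{system}, irreducible or not.
\end{proposition}
\begin{proof}
We hide a non-realizable list of numbers in a singularity of the density. Let $P(z):=(1-z)^3(1+z^2)$. The power sums $s_k$ of the list $1,1,1,\mathrm i,-\mathrm i$ lie in $[1,5]$. Let $\phi$ have density $1/\big((t-1)\log^2(t-1)\big)$ on $(1,3/2)$, so that
\[
\Phi(x):=\phi([1,1+x])=1/|\log x|,\qquad 0<x<1/2.
\]
Put $\psi:=M\one_{[1,3]}$ and $f:=P(\phi)(1-\psi)$. Then $\pi=\sum_ks_k\phi^k/k+\sum_k\psi^k/k$. As in Proposition~\ref{Prop-T1}, (T1) holds with $m=2$. For large $M$, the real root $\la_0$ of $\hat\psi=1$ satisfies $\hat\phi(\la_0)<1$. Then $P(\hat\phi)$ has no zeros in $\re\la\ge\la_0$, and (P) holds.

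Let $\calA$ be the algebra of all $a\in\calM$ with $|a|\preceq dt+\sum_{k\ge0}\phi^k$. Each $a\in\calA$ can be written as $a_*+\sum_{k\ge0}a_k$, where $a_*$ has a locally bounded density and $|a_k|\le C_k\phi^k$. Fix an ultrafilter limit along $x\downarrow0$ and define
\[
\chi(a):=\sum_{k\ge0}z^k\lim_x\frac{a([k,k+x])}{\Phi(x)^k}\in\R[[z]].
\]
The measure $\phi^j$ has a bounded density outside any neighbourhood of $j$, and $x=o(\Phi(x)^k)$. So only $a_k$ contributes to the $k$th coefficient. For $k\ge1$,
\[
\Phi\big(x/(2k)\big)^k\le\phi^k([k,k+x/2])\le\phi^k([k,k+x])\le\Phi(x)^k,
\]
and the ratio of the outer terms tends to $1$. Hence the limits are finite, and $|a_k|((k+x/2,k+x])=o(\Phi(x)^k)$. It follows that, for $a,b\in\calA$,
\[
(a_jb_k)([j+k,j+k+x])=a_j([j,j+x])\,b_k([k,k+x])+o(\Phi(x)^{j+k}).
\]
Thus $\chi$ is a positive algebra homomorphism, with $\chi(\phi)=z$ and $\chi(\psi)=0$.

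Suppose that $f$ comes from a positive system. By Proposition~\ref{Prop-T1}, $f=\prod_j(1-\kappa_j)$ with $0\le\kappa_j\le\pi$, so $\kappa_j\in\calA$. Hence $P=\prod_j(1-K_j)$, where the series $K_j:=\chi(\kappa_j)$ have nonnegative coefficients and no constant term. Coefficientwise, $1/(1-K_j)\le1/P$, and the latter series converges in the unit disc. Therefore $K_j(1)\le1$, and the factorization holds on the closed disc. Since $P(\mathrm i)=0$, some $K_j$ satisfies $K_j(\mathrm i)=1$. This $K_j$ is a series in $z^4$, so $K_j(-1)=1$ and $P(-1)=0$. But $P(-1)=16$.
\end{proof}

\section{Application}\label{Sec5}
Kernels met in applications are often piecewise polynomial or exponential. In this case, (T1) can be made explicit.

Call a function \emph{piecewise analytic} if every bounded interval splits into finitely many pieces on each of which it agrees with a function analytic near the closure of the piece. This class is closed under convolution. So if $\nu$ is piecewise analytic, then so is $\sigma$. For $t>0$, define $o_\pm(t)\in\{1,2,\dots\}$ by
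\[
\sigma(t\pm x)\sim c\,x^{o_\pm(t)-1}\quad(x\downarrow0),\qquad c\ne0,
\]
and put $o_\pm(t):=\infty$ if $\sigma$ vanishes near $t$ on that side.

\begin{corollary}\label{Cor-analytic}
Let $\Sigma$ be of delay type with a piecewise analytic kernel. Then $\Sigma$ is the spectrum of an irreducible positive system with kernel in $L^\infty$ if and only if {\rm (P)} holds, $\sigma\ge0$, and
\begin{equation}\label{orders}
o_+(kt)\le k\,o_+(t),\qquad o_-(kt)\le k\,o_-(t),\qquad t>0,\ k=1,2,\dots.
\end{equation}
\end{corollary}
\begin{proof}
By Theorem~\ref{Main2}, it suffices to show that, under (P), condition (T1) is equivalent to $\sigma\ge0$ and \eqref{orders}.

Assume (T1), so that $\sigma\ge0$. For intervals $I$ in a fixed bounded set,
\[
\sigma(I)^k\le m^k\max_i\sigma_i(I)^k\le m^k\max_i\sigma_i^k(kI)\le C\sigma(kI).
\]
This is an analogue of the Johnson--Loewy--London inequalities \cite{Johnson,LL}. Taking $I=[t,t+x]$ or $I=[t-x,t]$ and letting $x\downarrow0$ gives \eqref{orders}.

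Conversely, by \eqref{asym} there is $L>\tau$ such that $\sigma$ is locally bounded away from zero on $[L,\infty)$. Let $t\in[\tau,L]$ and $\rho:=\sigma_{[t,t+x]}$. If $o_+(t)=\infty$, then $\rho=0$ for small $x$. Otherwise, $\rho^k$ is carried by $[kt,kt+kx]$ and has density at most $C(s-kt)^{ko_+(t)-1}$ at $s$. By \eqref{orders}, for small $x$ we have $\rho^k\preceq\sigma$ for the finitely many $k\le L/\tau$. For larger $k$ this also holds, since $\rho^k$ is bounded and carried by $[L,\infty)$. The same argument applies to $[t-x,t]$.

By compactness, there are finitely many such measures $\rho_i$ with $\sum_i\rho_i\ge\sigma_{\le L}$. Put $\tilde\sigma_i:=\sum_{k\ge1}\rho_i^k$ and $\tilde\sigma_0:=\sigma_{>L}$. Each of these satisfies $\tilde\sigma_i^2\preceq\tilde\sigma_i$, and their sum $\tilde\sigma$ is locally comparable to $\sigma$. Hence (T1) holds with $\sigma_i:=(d\sigma/d\tilde\sigma)\cdot\tilde\sigma_i$.
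\end{proof}

\begin{example}
Let $\nu_0\in\calR$ be any bounded real function supported in $[1,\infty)$, and let $\psi:=M\one_{[1,3]}$. For large $M$, the zeros of $(1-\hat\nu_0)(1-\hat\psi)$ form the entire spectrum of an irreducible positive system.

Indeed, choose $c>0$ with $\|e^{-ct}\cdot\nu_0\|_1\le1/2$. Then $|\log(1-\nu_0)|\le Ce^{ct}$, and $1-\hat\nu_0$ has no zeros in $\re\la\ge c$. By induction, $\psi^k\ge M^k$ on $[2k-1,2k+1]$. For large $M$, the trace is therefore locally comparable to Lebesgue measure on $[1,\infty)$, and the real root of $\hat\psi=1$ exceeds $c$. So (T1) and (P) hold, and Theorem~\ref{Main2} applies. The proof of Proposition~\ref{Prop-L1} shows that the conclusion can fail for every $M$ if $\nu_0$ is only integrable.
\end{example}

\begin{remark}
If $\nu$ is carried by the integers, then $\hat f(\la)=\prod_j(1-\zeta_je^{-\la})$ and $\sigma=\sum_{k\ge1}s_k\delta_k$. Under the conditions of \cite{BH} recalled in the introduction, $s_k=\zeta_1^k(1+O(e^{-\eps k}))$, where $\zeta_1$ is the dominant number. This gives (T2) as in Lemma~\ref{Lem-asym}. The last paragraph of the proof of Corollary~\ref{Cor-analytic}, with atoms in place of the $\rho_i$, gives (T1). Theorem~\ref{Thm-real}(i) then yields a matrix of polynomials with nonnegative coefficients, and subdividing its edges yields a nonnegative matrix with nonzero spectrum $(\zeta_j)$. Thus the real Boyle--Handelman realization theorem is the lattice case of Theorem~\ref{Thm-real}.
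\end{remark}

\section{Conclusion}
We have determined the spectra of positive hyperbolic systems with delayed boundary conditions in two classes: uniformly irreducible systems with kernels of bounded variation, and all systems with $L^q$ kernels, $q>1$. Proposition~\ref{Prop-L1} shows that for rougher kernels there are obstructions beyond (T1) and (P). Two questions remain open. We have not characterized the spectra of irreducible systems outside these two classes, and we have not estimated the least number of components needed for a given spectrum.

\appendix
\section{Appendix}\label{App}
Here we prove Lemma~\ref{Lem-Dickman}. We use the notation of Subsection~\ref{Sec3.2}, and all constants are independent of $T$.

\begin{proof}[Proof of the upper bound]
By (T2), $\sigma_{\le x}\,\sigma_{>T}\le(x+C_0)\sigma_{>T}$. Since $\pi\le\sigma/\tau$, it follows that
\begin{equation}\label{A1}
(e^\pi)_{\le x}\,\sigma_{>T}\le e^{(x+C_0)/\tau}\sigma_{>T},\qquad x\ge0.
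\end{equation}
Put $E:=e^{\pi_{\le T}}\ge0$. Then $1-\kappa=fE$ and $D\kappa=\sigma_{>T}(1-\kappa)=(f\sigma_{>T})E$. The measure $f\sigma_{>T}=D\nu-f\sigma_{\le T}$ is carried by $(T,T+R]$. As $|f|\le(e^\pi)_{\le R}$, \eqref{A1} gives $|f\sigma_{>T}|\le C\sigma_{(T,T+R]}$. Since $\kappa$ is carried by $(T,\infty)$, we obtain
\begin{equation}\label{A2}
|\kappa|\le\frac CT\,G,\qquad G:=\sigma_{(T,T+R]}\,E.
\end{equation}

From $DE=\sigma_{\le T}E$ we get $(t-T-R)\cdot G\le\sigma_{\le T}\,G$. This yields a comparison principle. Suppose that $t_0>T+R$, that $G\le w\cdot\sigma$ on $[0,t_0)$ for a bounded function $w\ge0$, and that
\begin{equation}\label{A3}
\int_{[0,T]}w(t-s)\,\Gamma_t(ds)\le(t-T-R)\,w(t)\quad\text{for $\sigma$-a.e.\ }t\ge t_0.
\end{equation}
Then $G\le w\cdot\sigma$ everywhere. Indeed, $\sigma$ vanishes on $[0,\tau)$, so by \eqref{disint} the bound extends from $[0,t_1)$ to $[0,t_1+\tau)$ for every $t_1\ge t_0$.

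First take $t_0:=T+2R+2C_0$ and $w:=C_3(\one_{(T,\infty)}+\one_{[t_0,\infty)})$. The initial bound holds for a suitable $C_3$ by \eqref{A1}. By \eqref{discrepancy}, the integral in \eqref{A3} is at most
\[
C_3(2t-T-t_0+2C_0)=2C_3(t-T-R).
\]
Hence $G\le2C_3\,\sigma_{>T}$.

Next take $t_0:=(2+2e^5)T$ and $w(t):=2C_3e^{5(t_0-t)/T}$. The initial bound holds by the first step. For $t\ge t_0$, the integral in \eqref{A3} is at most $2Te^5w(t)\le(t-T-R)w(t)$. Hence $G\le Ce^{-5t/T}\cdot\sigma_{>T}$, and \eqref{A2} gives $|\kappa|\le C_1W_5$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Fix $K\ge3$ with $C_1e^{-K}\le1/8$. On $(KT,\infty)$ we have $\gamma=0$ and $|\kappa|\le\frac18W_4$, so only $(T,KT]$ remains.

Let $F$ have bounded variation on $[0,t]$. Writing $F-F(0)$ as a difference of monotone functions and applying \eqref{discrepancy} to their level sets, we obtain Koksma's inequality in the form
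\begin{equation}\label{Koksma}
\Big|\int F\,d\Gamma_t-\int_0^tF(s)\,ds\Big|\le2C_0\big(|F(0)|+{\rm Var}\,F\big).
\end{equation}
Let $\varphi(x):=x^{-1}\one_{(1,\infty)}(x)$, so that $\pi_{>T}=T^{-1}\varphi(t/T)\cdot\sigma$. The convolution powers $\varphi^{*k}$ are locally of bounded variation. By \eqref{disint}, \eqref{Koksma} and induction on $k$,
\[
(\pi_{>T})^k=\frac1T\big(\varphi^{*k}(t/T)+O(1/T)\big)\cdot\sigma_{>T}\quad\text{on }[0,KT].
\]
In the induction step, the previous error is controlled by $\Gamma_t([0,t])\le KT+C_0$. Powers with $k\ge K$ vanish on $[0,KT]$. Therefore, on this interval,
\begin{equation}\label{A5}
\kappa=\frac1T\big(\kappa_*(t/T)+O(1/T)\big)\cdot\sigma_{>T},\qquad
\kappa_*:=\sum_{k\ge1}\frac{(-1)^{k-1}}{k!}\varphi^{*k}.
\end{equation}

Applying $D$ to $\kappa_*=1-e^{-\varphi}$ gives
\[
x\kappa_*(x)=\varrho(x-1)\quad(x>1),\qquad\text{where }\varrho(x):=1-\int_0^x\kappa_*.
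\]
Thus $\varrho=1$ on $[0,1]$ and $x\varrho'(x)=-\varrho(x-1)$ for $x>1$. So $\varrho$ is the Dickman function \cite[Ch.~III.5]{Ten}. It satisfies $x\varrho(x)=\int_{x-1}^x\varrho$ for $x\ge1$, so it has no first zero and is positive. Hence $\kappa_*\ge0$, and on $(1,3]$,
\[
\kappa_*\ge\frac{\varrho(2)}3=\frac{1-\log2}3>\frac1{10}.
\]
By \eqref{A5}, $\kappa\ge2\gamma-CT^{-1}W_4$ on $(T,KT]$. This proves the lower bound for large $T$.
\end{proof}

\end{document}
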